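# Learning the Task Graph in Multi-Task Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-task averaging (MTA) estimates the means of $T$ data sets by smoothing their sample averages over a task-similarity graph. We determine the cost of not knowing the best graph. Consider Gaussian data with arbitrary means and unknown covariances of comparable trace. Choosing all the edge weights by unbiased risk estimation gives a relative root-risk within $O(\sqrt{\log T/d})$ of that of the best graph, where $d$ is the effective dimension. For unit noise in dimension $d\le T^{2-\varepsilon}$, the minimax regret is of order $T\min\{d,\sqrt{d\log T}\}$, and a quadratic program attains it. The best graph can therefore be matched asymptotically if and only if $d/\log T\to\infty$. If asymmetric similarities are allowed, the threshold moves from $\log T$ to $T$.

## 1. Introduction

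Multi-task learning gains by sharing data among related tasks, but the relations are rarely known. Stein (1956) showed that some sharing helps even without this knowledge. It is natural to ask how much of the gain from the *best* pattern of sharing can be obtained from the data alone.

Multi-task averaging (Feldman, Gupta and Frigyik, 2011) makes this question precise. It smooths $T$ sample averages with the Laplacian of a similarity matrix $A$. Feldman et al. found the optimal $A$ for two tasks. For more tasks they used a constant matrix, partly because a general $A$ has far more entries than there are means. In their simulations, a matrix built from the true means did more than 30% better.

We show that the number of entries is not the obstacle. Fitting the whole graph costs only as much as fitting $O(T\log T)$ parameters, whatever the means are. They need not be bounded, clustered, separated or of low rank. A matching lower bound identifies when the best graph can be learned: the dimension of the means must be much larger than $\log T$.

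Section 2 defines the estimators, and Section 3 discusses earlier work. Section 4 states the oracle inequalities and the minimax regret, and Section 5 gives two examples.

## 2. Multi-Task Averaging with a Learned Graph

*Table 1: Key Notation*

| Symbol | Meaning |
|---|---|
| $T\ge2$, $N_t\ge2$ | number of tasks; sample size of task $t$ |
| $\mu,\bar Y\in\mathbb R^{T\times d}$ | true means and sample averages, one row per task |
| $Z=\bar Y-\mu$ | noise |
| $K_t$ | covariance matrix of $\bar Y_t$ |
| $\Sigma$ | diagonal matrix with $\Sigma_{tt}=\operatorname{tr}K_t>0$ |
| $v$ | $\max_t\lVert K_t\rVert_{\rm op}$ |
| $\rho$ | a known upper bound on $\max_t\Sigma_{tt}/\min_t\Sigma_{tt}$ |
| $L(A)$ | graph Laplacian $\operatorname{diag}(A\mathbf 1)-A$ |
| $\lVert\cdot\rVert$, $\langle\cdot,\cdot\rangle$ | Frobenius norm and inner product |
| $c,C$; $C_\rho$ | positive absolute constants; constants depending only on $\rho$ |

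Task $t$ provides iid samples $Y_{t1},\dots,Y_{tN_t}\in\mathbb R^d$, and the tasks are independent. The risk of an estimator is $R(\mu,\hat Y)=E\|\hat Y-\mu\|^2$, so the sample averages have risk $\operatorname{tr}\Sigma$. A *graph* is a symmetric non-negative matrix $A$. With the regularization parameter absorbed into $A$, the MTA estimate is $(I+\Sigma L(A))^{-1}\bar Y$. Our benchmark is the oracle risk
$$R^*(\mu)=\inf_{A}R\big(\mu,(I+\Sigma L(A))^{-1}\bar Y\big)\le\operatorname{tr}\Sigma ,$$
where the infimum is over all graphs.

For a positive diagonal matrix $\Gamma$, let $\mathcal W(\Gamma)$ be the closure of the set of matrices $(I+\Gamma L(A))^{-1}$, and let
$$\mathcal P(\Gamma)=\{P:\ P_{rs}\ge0,\ P\mathbf 1=\mathbf 1,\ \Gamma^{-1}P\text{ is symmetric}\}.$$
Neither set changes when $\Gamma$ is rescaled. Feldman et al. proved that MTA matrices are right-stochastic, so $\mathcal W(\Gamma)\subset\mathcal P(\Gamma)$.

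Define diagonal matrices by
$$\hat\Sigma_{tt}=\frac{\sum_i\|Y_{ti}-\bar Y_t\|^2}{N_t(N_t-1)},\qquad \hat\Gamma_{tt}=\max\Big\{\hat\Sigma_{tt},\ \rho^{-1}\max_r\hat\Sigma_{rr}\Big\}.$$
For fixed $W$, an unbiased estimate of $R(\mu,W\bar Y)$ is
$$\hat R(W)=\|(I-W)\bar Y\|^2+2\operatorname{tr}(W\hat\Sigma)-\operatorname{tr}\hat\Sigma .$$
We study *learned MTA* $\hat W\bar Y$ and *relaxed MTA* $\hat P\bar Y$, given by any measurable minimizers
$$\hat W\in\arg\min_{W\in\mathcal W(\hat\Gamma)}\hat R(W),\qquad \hat P\in\arg\min_{P\in\mathcal P(\hat\Gamma)}\hat R(P).$$
Neither estimator uses sample splitting or a complexity penalty.

## 3. Related Work

### 3.1 Stein Estimation

Minimizing an unbiased risk estimate (Stein, 1981) is well understood for ordered families of smoothers (Kneip, 1994), and finite families can be aggregated (Dai et al., 2014). The MTA family is neither ordered nor finite. The estimator of Efron and Morris (1972) competes with every matrix $W$ at a cost of order $T^2$. This is negligible only when $d\gg T$.

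### 3.2 Multi-Task Mean Estimation

Task similarity has been fitted jointly with the task parameters (Zhang and Yeung, 2010), obtained by clustering (Martínez-Rego and Pontil, 2013; Duan and Wang, 2023), and estimated as a Laplacian from preliminary task estimates (Wan and Vlaski, 2026).

The closest work is that of Marienwald et al. (2021) and Blanchard et al. (2024), who showed that high dimension makes task similarity easier to use. Their benchmark is an oracle that knows which means lie near a target mean, but not where they lie. Blanchard et al. also minimize an upper confidence bound on the risk, at a cost that grows with the distances between the means. They remark that exact risk minimization appears unattainable when there are many tasks. Their guarantees hold for each task. Ours concern the summed risk, but they compare with the exact MTA oracle, and the remainder does not depend on the means.

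### 3.3 Laplacian Estimation

Soloff et al. (2020) and Pavez (2021) estimate sign-constrained $p\times p$ precision matrices from $n$ iid vectors at rate $\sqrt{\log p/n}$ in symmetrized Stein loss. Their constants depend on the population covariance. The entrywise bound in Appendix E and the sparse perturbations in Appendix F have counterparts in Soloff et al. The additional difficulty here is an arbitrary, unbounded $\mu$.

### 3.4 Background on Cones and Sparsifiers

Chandrasekaran and Jordan (2013) used symmetry to bound the tangent cones of vertex-transitive polytopes. Lemma 1 applies their idea to the row permutations of $\mu$.

Graphs have spectral sparsifiers with $O(T)$ edges (Batson et al., 2012), and a regularized Laplacian inverse is an average over random forests (Pilavci et al., 2020). We need an exact average whose Frobenius norm is also controlled. Lemma 2 obtains one from the unbiased single-edge moves of Bravo-Hermsdorff and Gunderson (2019), with a rule for choosing the edge and a supermartingale bound.

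## 4. Theory

All proofs are in the appendices.

### 4.1 Two Properties of MTA Matrices

The error in $\hat R$ has one part that is linear in the noise and one that is quadratic. The first lemma controls the linear part. Define
$$\psi(V)=\sup\{|\langle V,L(A)\mu\rangle|:\ A\text{ a graph},\ \|L(A)\mu\|\le1\}.$$
Call a random matrix $V$ *$v$-sub-Gaussian* if $Ee^{\langle U,V\rangle}\le e^{v\|U\|^2/2}$ for all $U$.

**Lemma 1.** *For every $d$ and $\mu$, if $V$ is $v$-sub-Gaussian then $E\psi(V)^2\le CvT\log T$.*

The second lemma controls the quadratic part. It says that every MTA matrix is an average of MTA matrices of sparse graphs, with comparable norm.

**Lemma 2.** *Let $\Gamma$ have condition number at most $\rho$. There is a set $\mathcal F\subset\mathcal W(\Gamma)$ of at most $T^{128T}$ matrices with the following property. For every $W\in\mathcal W(\Gamma)$, some random $F\in\mathcal F$ satisfies $EF=W$ and $E\|F\|\le290\rho\|W\|$.*

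### 4.2 Oracle Inequality for Learned MTA

**Theorem 3.** *If the samples are Gaussian, then for every $\mu$,*
$$\sqrt{R(\mu,\hat W\bar Y)}\le\sqrt{R^*(\mu)}+C_\rho\sqrt{vT\log T}.$$

The remainder involves neither $\mu$ nor $d$. Dividing it by $\sqrt{\operatorname{tr}\Sigma}$ gives $C_\rho\sqrt{\log T/d_e}$, where $d_e=\operatorname{tr}\Sigma/(vT)$ is the effective dimension. In particular, the ratio of the risk to $R^*(\mu)$ is at most $1+o(1)$ whenever $R^*(\mu)\gg vT\log T$.

### 4.3 Computational Efficiency

The set $\mathcal W(\hat\Gamma)$ is not convex in general. Relaxed MTA, however, solves a convex quadratic program in $T(T-1)/2$ variables.

**Theorem 4.** *(a) If the samples are Gaussian, then for every $\mu$,*
$$R(\mu,\hat P\bar Y)\le R^*(\mu)+C_\rho\sqrt{vT\log T\cdot\operatorname{tr}\Sigma}.$$
*(b) Suppose only that $Z$ is $v$-sub-Gaussian for some $v$, and replace $\hat\Gamma$ by a fixed $\Gamma$ with condition number at most $\rho$. Then the same bound holds with $\min_{P\in\mathcal P(\Gamma)}R(\mu,P\bar Y)$ in place of $R^*(\mu)$.*

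*In both cases the risk is also at most $6\operatorname{tr}\Sigma$.*

### 4.4 Minimax Regret

In the *standard model* the samples are Gaussian and it is known that $K_t=I_d$. Thus $v=\rho=1$ and $\operatorname{tr}\Sigma=Td$. Define
$$\operatorname{Reg}(T,d)=\inf_{\hat Y}\sup_\mu\big[R(\mu,\hat Y)-R^*(\mu)\big],$$
where the infimum is over all estimators.

**Theorem 5.** *For all $T\ge60$ and $d\ge1$,*
$$cT\min\Big\{d,\sqrt{d\log(e+T^2/d)},T\Big\}\le\operatorname{Reg}(T,d)\le CT\min\Big\{d,\sqrt{d\log T},T\Big\}.$$
*Moreover, $\operatorname{Reg}(T,d)/(Td)\to1$ if $T\to\infty$ and $d=o(\log T)$.*

For fixed $\varepsilon>0$, the two bounds match in the following ranges.

| Dimension | Order of the minimax regret | Attained by |
|---|---|---|
| $d\le\log T$ | $Td$ | sample averages, relaxed MTA |
| $\log T\le d\le T^{2-\varepsilon}$ | $T\sqrt{d\log T}$ | learned MTA, relaxed MTA |
| $d\ge T^2$ | $T^2$ | Efron–Morris |

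For $T^{2-\varepsilon}<d<T^2$ they differ by at most a factor $C\sqrt{\log T}$.

**Corollary 6.** *As $T\to\infty$, $\operatorname{Reg}(T,d)=o(Td)$ if and only if $d/\log T\to\infty$. For $T\ge60$ and $\log T\le d\le T^{2-\varepsilon}$, no estimator improves the remainder in Theorem 3 by more than a factor depending on $\varepsilon$.*

For scalar tasks, then, no data-driven rule can close the gap to the best graph uniformly over the means.

### 4.5 Asymmetric Similarities

Feldman et al. observed that their solution formula also accepts an asymmetric $A$. Let $\operatorname{Reg}^{\to}(T,d)$ be the minimax regret in the standard model when the oracle may use any non-negative $A$.

**Proposition 7.** *As $T\to\infty$, the ratio $\operatorname{Reg}^{\to}(T,d)/(Td)$ tends to $1$ if $d/T\to0$, and to $0$ if $d/T\to\infty$. For symmetric $A$, no estimator satisfies the bound of Theorem 3 with a constant independent of $\rho$.*

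Symmetry thus lowers the dimension needed from $T$ to $\log T$.

## 5. Examples

Both examples use the standard model.

### 5.1 Clustered Tasks

Averaging within the blocks of a partition is a limit of MTA estimates. So if some partition into $k$ blocks has within-block sum of squares $Q$, then $R^*(\mu)\le kd+Q$. Learned MTA has root-risk at most $\sqrt{kd+Q}+C\sqrt{T\log T}$, simultaneously for all partitions.

### 5.2 Tasks with No Near Neighbors

Place the means at the vertices of $T/n$ regular $n$-gons with squared side length $d\sqrt n$. The polygons lie far apart in arbitrary planes, and the tasks are labeled in arbitrary order. Every squared distance is at least $\sqrt n$ times the risk of one sample average. The neighborhood oracle of Section 3.2 therefore guarantees only a vanishing gain as $n\to\infty$.

Now give each side of each polygon the weight $a=\sqrt n$, and let $W=(I+L)^{-1}$. Since $\|(I-W)\mu\|\le\|L\mu\|$, the squared bias per task is at most $(2\pi a/n)^2d\sqrt n=4\pi^2d/\sqrt n$. The variance per task is
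$$\frac dn\sum_{j=0}^{n-1}\big(1+4a\sin^2(\pi j/n)\big)^{-2}\le Cdn^{-1/4}.$$
Hence learned and relaxed MTA both have risk $o(Td)$ when $n\to\infty$ and $d\gg\log T$.

## 6. Summary

An arbitrary task graph can be learned from the data it is used to smooth, exactly when the dimension is much larger than the logarithm of the number of tasks. Minimizing the unbiased risk estimate is enough to achieve this. Two questions remain open here. One is the exact logarithmic factor for $d$ just below $T^2$. The other is whether a polynomial-time estimator satisfies Theorem 3, which is stronger than Theorem 4(a) when the oracle risk is small.

## Appendix A: Standard Facts

Let $g$ be a standard Gaussian vector.

**(F1)** If $f$ is 1-Lipschitz, then $\operatorname{Var}f(g)\le1$ and $\Pr(f(g)\le Ef(g)-x)\le e^{-x^2/2}$ for $x\ge0$ (Boucheron et al., 2013).

**(F2)** For a square matrix $Q$ and $x\geq0$, the event $|g^\top Qg-\operatorname{tr}Q|>2\|Q\|\sqrt x+2\|Q\|_{\rm op}x$ has probability at most $2e^{-x}$. This is the Gaussian chaos bound (Boucheron et al., 2013), applied to the symmetric part of $Q$.

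**(F3)** If $V$ is $v$-sub-Gaussian and $\mathcal U$ is bounded, then $E\sup_{u\in\mathcal U}\langle V,u\rangle^2\le Cv\,E\sup_{u\in\mathcal U}\langle g,u\rangle^2$. This is Talagrand's comparison inequality (Vershynin, 2018, Section 8.6).

**(F4)** Let $H\to Y\to H'$ be a Markov chain with finitely valued $H$ and $H'$. If $\Pr((H,h')\in\mathcal E)\le p<1$ for every fixed $h'$, then $\Pr((H,H')\in\mathcal E)\le(I(H;Y)+\log2)/\log(1/p)$. This is Fano's inequality (see Duchi and Wainwright, 2013).

**(F5)** The minimax risk for $n$ independent unit-variance normal means in $[0,b]$ is at least $nr_b$, where $r_b=(1+4\pi^2/b^2)^{-1}$. This follows from the van Trees inequality (Gill and Levit, 1995).

When $\Gamma$ has condition number at most $\rho$, let $D$ be a multiple of $\Gamma^{-1}$ with $I\preceq D\preceq\rho I$. For $P\in\mathcal P(\Gamma)$, the matrix $D^{1/2}PD^{-1/2}$ is symmetric with spectrum in $[-1,1]$, and $DP^2=P^\top DP$. Hence
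$$\|P\|_{\rm op}\le\sqrt\rho,\qquad P^2\in\mathcal P(\Gamma),\qquad D(I-P)=L(DP).\tag{1}$$
We write $h^2=vT\log T$ and $\beta=\min_t\Sigma_{tt}$.

## Appendix B: Proof of Lemma 1

By (F3), it suffices to treat a standard Gaussian matrix $V$. Define $\psi_+$ as $\psi$ without the absolute value. It is non-negative and 1-Lipschitz, and $\psi(V)=\max\{\psi_+(V),\psi_+(-V)\}$.

For each permutation matrix $\Pi$, consider the event that $\Pi$ minimizes $\langle V,\Pi\mu\rangle$. These $T!$ events cover the sample space. They are equally likely, because the rows of $V$ are exchangeable. So the identity is a minimizer with probability at least $1/T!$.

Every graph Laplacian has the form $\lambda(I-P)$ with $\lambda>0$ and $P$ doubly stochastic. By Birkhoff's theorem, $P$ is an average of permutation matrices. When the identity is a minimizer, it follows that $\langle V,L(A)\mu\rangle\le0$ for every graph $A$. Thus $\Pr(\psi_+(V)=0)\ge1/T!$.

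Now (F1) gives $E\psi_+(V)\le\sqrt{2\log T!}$ and
$$E\psi(V)^2\le2E\psi_+(V)^2\le4\log T!+2.\qquad\blacksquare$$

## Appendix C: Proof of Lemma 2

We first treat finite weights $a_e$. Write $W=GD$ with $G=(D+L)^{-1}$. Then $0\prec G\preceq I$ and $\|G\|\le\|W\|$.

**Changing one weight.** For a pair $e=\{r,s\}$, let $b_e$ have entries $1$ at $r$, $-1$ at $s$, and $0$ elsewhere. Put $\phi_e=Gb_e$ and $\omega_e=b_e^\top Gb_e\in(0,2]$. Since $\omega_e=\phi_e^\top(D+L)\phi_e>a_e\omega_e^2$, we have $a_e\omega_e<1$.

By the Sherman–Morrison formula, replacing $a_e$ by $a_e+u$ replaces $G$ by
$$G-\frac{u}{1+u\omega_e}\,\phi_e\phi_e^\top .\tag{2}$$
As $u$ runs over $[-a_e,\infty)$, the fraction increases continuously from $-a_e/(1-a_e\omega_e)$ to $1/\omega_e$. So $G$ moves monotonically along a line segment.

**Removing edges.** Suppose the graph has $m>32T$ edges of positive weight. We have
$$\sum_ea_e\omega_e=\operatorname{tr}(GL)\le T,\qquad\sum_ea_e\|\phi_e\|^2=\operatorname{tr}(GLG)\le\operatorname{tr}G\le\sqrt T\|G\|.$$
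Divide each sum by its upper bound, add, and average over the edges. This shows that some edge satisfies both
$$a_e\omega_e\le2T/m\le1/16\qquad\text{and}\qquad a_e\|\phi_e\|^2\le2\sqrt T\|G\|/m .$$

Let $\eta=a_e/(1-a_e\omega_e)\le16a_e/15<1/\omega_e$. By (2), deleting $e$ gives $G+\eta\phi_e\phi_e^\top$, and a finite increase of $a_e$ gives $G-\eta\phi_e\phi_e^\top$. Choose between these two moves with a fair coin. The new matrix $G'$ satisfies $EG'=G$ and
$$E\|G'\|^2=\|G\|^2+\eta^2\|\phi_e\|^4\le(1+8T/m^2)\|G\|^2 .$$

Let $m'$ be the new number of edges, and put $f(m)=1-16T/m$. Then $Ef(m')\le f(m)-8T/m^2$. Deletion gives the larger value of $\|G'\|$ and the smaller value of $f(m')$, so
$$E\big[f(m')\|G'\|^2\big]\le Ef(m')\;E\|G'\|^2\le f(m)\|G\|^2 .$$

Repeat until $32T$ edges remain, which happens almost surely. Along this process, $G$ is a bounded martingale and $f(m)\|G\|^2$ is a bounded supermartingale. As $f(32T)=1/2$, the final matrix $G_1$ satisfies $EG_1=G$ and $E\|G_1\|^2\le2\|G\|^2$. If there were at most $32T$ edges at the start, take $G_1=G$.

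**Rounding the weights.** The equation $(D+L)\phi_e=b_e$ gives $\mathbf 1^\top D\phi_e=0$, so $\phi_e$ takes both signs. At an index where $\phi_e$ is largest, the left side of the equation is positive, so that index is $r$. Likewise $\phi_e$ is smallest at $s$. Hence $\|\phi_e\|_\infty\le b_e^\top\phi_e=\omega_e$.

In the coordinates $x_e=a_e/(1+a_e)$, this gives
$$\|\partial G/\partial x_e\|=(1+a_e)^2\|\phi_e\|^2\le T(\omega_e+a_e\omega_e)^2\le9T .$$
So $G$ extends continuously to the closed cube $0\le x_e\le1$. By continuity, it still moves monotonically along a segment when one coordinate varies.

Round the nonzero coordinates of the sparse graph one at a time, each to one of the two adjacent multiples of $T^{-2}$. By the segment property, the probabilities can be chosen to preserve the conditional mean of $G$. The result $G_2$ satisfies $EG_2=G$ and $\|G_2-G_1\|\le32T\cdot9T\cdot T^{-2}=288$.

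Set $F=G_2D$. Then $EF=W$. Since $\|W\|\ge1$,
$$E\|F\|\le\rho(\sqrt2\|W\|+288)\le290\rho\|W\|.$$
Let $\mathcal F$ consist of the matrices given by all grid points with at most $32T$ nonzero coordinates. There are at most $T^4$ choices of a pair and a grid value, so $|\mathcal F|\le T^{128T}$. The conclusion extends to the closure $\mathcal W(\Gamma)$, because the distributions on $\mathcal F$ form a compact set. $\blacksquare$

## Appendix D: Proof of Theorem 3

Write $\ell(W)=\|W\bar Y-\mu\|^2$. For Gaussian samples, $\hat\Sigma$ is independent of $\bar Y$. We first show that little is lost by using $\hat\Gamma$ in place of $\Sigma$.

**Lemma 8.** *There is a matrix $W'\in\mathcal W(\hat\Gamma)$, depending on the data only through $\hat\Sigma$, such that*
$$\sqrt{E\ell(W')}\le\sqrt{R^*(\mu)}+C_\rho\min\{h,\sqrt{\operatorname{tr}\Sigma}\}.$$

*Proof.* If $\beta<v\log T$, then $\operatorname{tr}\Sigma\le\rho h^2$ and $W'=I$ works. So assume $\beta\ge v\log T$, which gives $h^2\le\operatorname{tr}\Sigma$.

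Let $\delta=\max_t|\hat\Sigma_{tt}/\Sigma_{tt}-1|$. The variable $\hat\Sigma_{tt}$ is distributed as an average of $N_t-1$ independent copies of $\|Z_t\|^2$. It is therefore a Gaussian quadratic form with $\|Q\|^2\le v\Sigma_{tt}$ and $\|Q\|_{\rm op}\le v$. By (F2),
$$\Pr\big(\delta>2\sqrt{vx/\beta}+2vx/\beta\big)\le2Te^{-x},$$
so $E\delta^2\le Cv\log T/\beta$. Since $\Sigma_{rr}/\rho\le\Sigma_{tt}$ for all $r$ and $t$, we also have $|\hat\Gamma_{tt}/\Sigma_{tt}-1|\le\delta$.

Choose $W=(I+\Sigma L)^{-1}$ with root-risk at most $\sqrt{R^*(\mu)}+h$. Then $E\|(I-W)\bar Y\|^2\le9\operatorname{tr}\Sigma$. Set $W'=(I+\hat\Gamma L)^{-1}$. Because $\Sigma LW=I-W$,
$$W'-W=W'(\Sigma-\hat\Gamma)LW=W'(I-\hat\Gamma\Sigma^{-1})(I-W).$$
By (1) and independence, $E\|(W'-W)\bar Y\|^2\le9\rho\operatorname{tr}\Sigma\;E\delta^2\le C_\rho h^2$. The triangle inequality finishes the proof. $\blacksquare$

**The basic inequality.** Let $\Delta=ZZ^\top-\hat\Sigma$ and
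$$\xi(W)=\langle W,\Delta\rangle-\langle Z,(I-W)\mu\rangle .$$
Expanding $\ell(W)=\|Z-(I-W)\bar Y\|^2$ gives $\ell(W)=\hat R(W)+2\xi(W)-\operatorname{tr}\Delta$. So if $\hat W$ minimizes $\hat R$ over a set containing $W$, then
$$\ell(\hat W)\le\ell(W)+2\xi(\hat W)-2\xi(W).\tag{3}$$
We now condition on $\hat\Sigma$, take $\Gamma=\hat\Gamma$, and bound $\xi(W)$ uniformly over $\mathcal W(\Gamma)$. Write $S=I-W$.

**The linear term.** Put $X_1=\psi(Z)+\psi(D^{-1}Z)$. Lemma 1 gives $EX_1^2\le Ch^2$. By (1), both $DS$ and $D(I-W^2)$ are graph Laplacians. Hence
$$|\langle Z,S\mu\rangle|=|\langle D^{-1}Z,DS\mu\rangle|\le\rho X_1\|S\mu\|.\tag{4}$$
Using $W^\top D=DW$ and $I-W^2=(I+W)S$, we also get
$$|\langle WZ,DS\mu\rangle|=|\langle Z,D(I-W^2)\mu\rangle-\langle Z,DS\mu\rangle|\le3\rho^{3/2}X_1\|S\mu\|.$$
Therefore
$$\rho\,\ell(W)\ge\|D^{1/2}(WZ-S\mu)\|^2\ge\|WZ\|^2+\|S\mu\|^2-6\rho^{3/2}X_1\|S\mu\|,$$
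which implies
$$\|WZ\|+\|S\mu\|\le C_\rho\big(\sqrt{\ell(W)}+X_1\big).\tag{5}$$

**The quadratic term.** Let $\Delta_0=ZZ^\top-\Sigma$. For a fixed matrix $B$, the variable $\langle B,\Delta_0\rangle$ is a centered Gaussian quadratic form. Its matrix $Q$ has blocks $B_{rs}K_r^{1/2}K_s^{1/2}$, so
$$\|Q\|^2=\sum_{r,s}B_{rs}^2\operatorname{tr}(K_rK_s)\le\rho\beta v\|B\|^2,\qquad\|Q\|_{\rm op}\le v\|B\|_{\rm op}.$$

Take $\mathcal F$ from Lemma 2, and let $\mathcal B$ consist of all $F$ and $F^\top F'$ with $F,F'\in\mathcal F$. These matrices have operator norm at most $\rho$. Let $x^*$ be the least $x\ge0$ such that
$$|\langle B,\Delta_0\rangle|\le2\sqrt{\rho\beta vx}\,\|B\|+2\rho vx\quad\text{for all }B\in\mathcal B.\tag{6}$$
By (F2), $\Pr(x^*>x)\le2|\mathcal B|e^{-x}$, so $Ex^*\le CT\log T$.

Put $X_2^2=vx^*+\|\hat\Sigma-\Sigma\|^2/\beta$. Since $\operatorname{Var}\hat\Sigma_{tt}\le2v\Sigma_{tt}$, the unconditional expectation satisfies $EX_2^2\le C_\rho h^2$.

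Given $W$, let $F$ and $F'$ be independent copies of the random matrix in Lemma 2. Then $F$ has mean $W$, the product $F^\top F'$ has mean $W^\top W$, and $\|F^\top F'\|\le\sqrt\rho\|F\|$. Average (6), at $x=x^*$, over $F$ and $F'$. Together with $|\langle W,\hat\Sigma-\Sigma\rangle|\le X_2\sqrt\beta\|W\|$, this gives
$$|\langle W,\Delta\rangle|+|\langle W^\top W,\Delta_0\rangle|\le C_\rho\big(X_2\sqrt\beta\|W\|+X_2^2\big).\tag{7}$$
Next, $\beta\|W\|^2\le\operatorname{tr}(W\Sigma W^\top)=\|WZ\|^2-\langle W^\top W,\Delta_0\rangle$. With (7), this yields
$$\sqrt\beta\|W\|\le C_\rho(\|WZ\|+X_2).\tag{8}$$

**Conclusion.** Combine (4), (5), (7) and (8). For $X=C_\rho(X_1+X_2)$ with a large enough constant,
$$|\xi(W)|\le X\sqrt{\ell(W)}+X^2\quad\text{for all }W\in\mathcal W(\hat\Gamma).$$
Substituting into (3) gives
$$\Big(\sqrt{\ell(\hat W)}-X\Big)^2\le\ell(W)+2X\sqrt{\ell(W)}+5X^2\le\Big(\sqrt{\ell(W)}+3X\Big)^2 .$$
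Thus $\sqrt{\ell(\hat W)}\le\sqrt{\ell(W')}+4X$, with $W'$ from Lemma 8. Take $L^2$ norms and use $EX^2\le C_\rho h^2$. $\blacksquare$

## Appendix E: Proof of Theorem 4

In both parts $Z$ is $v$-sub-Gaussian, which implies $K_t\preceq vI$. Every stochastic matrix $P$ satisfies $|\langle P,\Delta\rangle|\le\sum_r\max_s|\Delta_{rs}|$. Conditioning on $Z_r$ and applying the sub-Gaussian maximal inequality gives
$$E\max_{s\ne r}|\Delta_{rs}|\le\sqrt{2v\Sigma_{rr}\log(2T)} .$$
The diagonal entries are
$$\Delta_{rr}=\frac1{N_r(N_r-1)}\sum_{i\ne j}\langle Y_{ri}-\mu_r,Y_{rj}-\mu_r\rangle,$$
so $E\Delta_{rr}^2=\frac{2N_r}{N_r-1}\operatorname{tr}K_r^2\le4v\Sigma_{rr}$. Summing over $r$, we obtain
$$E\sup_P|\langle P,\Delta\rangle|\le Ch\sqrt{\operatorname{tr}\Sigma}.\tag{9}$$

Let $\hat S=I-\hat P$. From $\hat R(\hat P)\le\hat R(I)$ we get $\|\hat S\bar Y\|^2\le2\operatorname{tr}\hat\Sigma$. Hence $E\ell(\hat P)=E\|Z-\hat S\bar Y\|^2\le6\operatorname{tr}\Sigma$. By (1), we also have
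$$\|\hat S\mu\|\le\sqrt{2\operatorname{tr}\hat\Sigma}+(1+\sqrt\rho)\|Z\|.$$
As in (4), $|\langle Z,\hat S\mu\rangle|\le\rho\,\psi(D^{-1}Z)\|\hat S\mu\|$. Apply Lemma 1, conditionally on $\hat\Sigma$ in part (a), and then the Cauchy–Schwarz inequality:
$$E|\langle Z,\hat S\mu\rangle|\le C_\rho h\sqrt{\operatorname{tr}\Sigma}.\tag{10}$$

Let $P$ be the matrix $W'$ of Lemma 8 in part (a), and the best fixed matrix in part (b). In both cases $P$ is independent of $Z$, so $E\langle Z,(I-P)\mu\rangle=0$. Then (3), (9) and (10) give
$$E\ell(\hat P)\le E\ell(P)+C_\rho h\sqrt{\operatorname{tr}\Sigma}.$$
This proves (b). For (a), square the bound in Lemma 8 and use $R^*(\mu)\le\operatorname{tr}\Sigma$. $\blacksquare$

## Appendix F: Proofs of Theorem 5 and Corollary 6

In the standard model, the MTA matrices are the matrices $(I+L(A))^{-1}$.

**Upper bound.** The sample averages have regret at most $Td$, and Theorem 4 gives $CT\sqrt{d\log T}$. It remains to prove a bound $CT^2$ when $d\ge T+2$.

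The estimator $(I-(d-T-1)(\bar Y\bar Y^\top)^{-1})\bar Y$ has risk
$$Td-(d-T-1)^2E\operatorname{tr}(\bar Y\bar Y^\top)^{-1}$$
(Efron and Morris, 1972; Matsuda and Strawderman, 2022). Let $\Omega=E\bar Y\bar Y^\top=\mu\mu^\top+dI$. Jensen's inequality gives $E\operatorname{tr}(\bar Y\bar Y^\top)^{-1}\ge\operatorname{tr}\Omega^{-1}$. Any fixed matrix $I-S$ has risk
$$Td-2d\operatorname{tr}S+\operatorname{tr}(S\Omega S^\top)\ge Td-d^2\operatorname{tr}\Omega^{-1}.$$
Since $\operatorname{tr}\Omega^{-1}\le T/d$, the regret against all fixed matrices is at most $2T(T+1)$.

**Lower bound.** We draw the means from a Gaussian field on a random graph. An oracle that knows the graph is essentially the Bayes estimator, but the data cannot identify the graph.

**Lemma 9.** *Let $m\ge1$ and $k\ge30$ be integers with $(m+1)k\le T$ and $m^2\log k\le8d$. Then $\operatorname{Reg}(T,d)\ge cTm\log k$.*

*Proof. The prior.* Take $\lfloor T/((m+1)k)\rfloor$ disjoint complete graphs on $m+1$ vertices. Replace each vertex by a group of $k$ tasks. Replace each edge by an independent uniform perfect matching between the two groups, and leave any remaining tasks isolated. The resulting adjacency matrix $H$ has $n\ge T/2$ vertices of degree $m$, and $M=nm/2\geq k$ edges.

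Put $J=\mathbf 1\mathbf 1^\top/T$ and $\epsilon^2=\log k/(32d)$, so that $\epsilon m\le1/2$. Define
$$L_H=L(J+\epsilon H)=I-J+\epsilon L(H),\qquad W_H=(I+L_H)^{-1}.$$
On $\mathbf 1^\perp$, the spectrum of $L_H$ lies in $[1,2]$. Given $H$, draw the columns of $\mu$ independently from $\mathcal N(0,L_H^++\tau J)$, where $L_H^+$ is the pseudoinverse and $\tau>0$. The columns of $\bar Y$ then have covariance $V_H=I+L_H^++\tau J$.

*Reduction to estimating $H$.* Given $H$ and the data, the posterior mean of $\mu$ is $\nu_H=W_H\bar Y-J\bar Y/(1+\tau)$. We have $ER^*(\mu)\le E\|W_H\bar Y-\mu\|^2$ and $E\|W_H\bar Y-\nu_H\|^2=d/(1+\tau)$. By orthogonality, any estimator $\hat Y$ has average regret at least $E\|\hat Y-\nu_H\|^2-d/(1+\tau)$.

Let $H'$ be a conditionally independent copy of $H$ given $\bar Y$, which is a sufficient statistic. Bounding $E\|\hat Y-\nu_H\|^2$ below by the expected conditional variance of $\nu_H$ gives
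$$\operatorname{Reg}(T,d)\ge\tfrac12E\|(W_H-W_{H'})\bar Y\|^2-\frac d{1+\tau}.$$
Put $B=H-H'$ and $U=W_H\bar Y$. The two graphs have the same degrees, so $W_H-W_{H'}=\epsilon W_{H'}BW_H$. Since $W_{H'}\succeq I/3$,
$$\operatorname{Reg}(T,d)\ge\frac{\epsilon^2}{18}E\|BU\|^2-\frac d{1+\tau}.\tag{11}$$

*The graph cannot be recovered.* Consider two possible graphs $H_1$ and $H_2$. The Kullback–Leibler divergence between the corresponding laws of $\bar Y$ is at most its symmetrized version, which is
$$\frac d2\operatorname{tr}\big[(V_{H_1}-V_{H_2})(V_{H_2}^{-1}-V_{H_1}^{-1})\big]\le\frac d2\|L_{H_1}^+-L_{H_2}^+\|^2\le\frac{d\epsilon^2}2\|H_1-H_2\|^2\le2d\epsilon^2M .$$
Here we used $V_H\succeq I$ and $\|L_H^+\|_{\rm op}\le1$. Thus $I(H;\bar Y)\le M\log k/16$.

The number of edges that $H$ shares with a fixed possible graph is a sum of $M/k$ independent variables. Each counts the fixed points of a uniform permutation of $k$ items. Such a count $f$ satisfies $E\lambda^f=\sum_{j\le k}(\lambda-1)^j/j!\le e^\lambda$ for $\lambda\ge1$. Taking $\lambda=k/2$ shows that at least $M/2$ edges are shared with probability at most $(2e/k)^{M/2}\le k^{-M/4}$.

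By (F4), the probability that $H$ and $H'$ share at least $M/2$ edges is at most $1/4+4\log2/(M\log k)<1/2$. When they share fewer, $\|B\|^2\ge2M$. Hence
$$E\|B\|^2\ge M=nm/2.\tag{12}$$

*Errors in the graph cause errors in the means.* Given $H$, the columns of $U$ are independent centered Gaussians with covariance $W_HV_HW_H$. This matrix acts as $L_H^{-1}(I+L_H)^{-1}$ on $\mathbf 1^\perp$ and as $1+\tau$ on $\mathbf 1$. It is therefore at least $I/6$.

Given $H$, row $t$ of $B$ has at most $k^m\le e^{8d}$ possible values. Let $\eta=e^{-17}/64$. Call $t$ *bad* if one of these values $u$ satisfies $\|u^\top U\|^2<\eta d\|u\|^2/6$. Since $\Pr(\chi^2_d\le\eta d)\le(e\eta)^{d/2}$, a union bound shows that $t$ is bad with probability at most $(e^{17}\eta)^{d/2}\le1/8$.

Only the $n$ rows of non-isolated tasks can be nonzero in $B$, and each has squared norm at most $2m$. By (12),
$$E\|BU\|^2\ge\frac{\eta d}6\Big(\frac{nm}2-\frac{2mn}8\Big)=\frac{\eta\,dnm}{24}.$$
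Substitute this into (11) and let $\tau\to\infty$. $\blacksquare$

We apply Lemma 9 with
$$k=\Big\lfloor\max\big\{30,\min\{e^d,T/(2\sqrt d)\}\big\}\Big\rfloor,\qquad m=\min\Big\{\big\lfloor\sqrt{8d/\log k}\big\rfloor,\ \lfloor T/k\rfloor-1\Big\}.$$
For $T\ge60$ we have $k\le T/2$ and $\log k\le8d$. So $m\ge1$, and the hypotheses hold. Furthermore,
$$\log k\ge c\min\{d,\log(e+T^2/d)\},\qquad T/k\ge\min\{T/30,2\sqrt d\}.$$
It follows that
$$m\log k\ge c\min\{\sqrt{d\log k},\,(T/k)\log k\}\ge c'\min\Big\{d,\sqrt{d\log(e+T^2/d)},T\Big\},$$
which proves the lower bound.

**Small dimension.** Restrict the means to $[0,b]^d$ for an integer $b$, and divide this cube into $b^{2d}$ cells of side $1/b$. Averaging the tasks whose means share a cell is a limit of MTA estimates. So $R^*(\mu)\le Td/b^2+db^{2d}$. By (F5),
$$\operatorname{Reg}(T,d)/(Td)\ge r_b-b^{-2}-b^{2d}/T .$$
If $d=o(\log T)$, let $T\to\infty$ and then $b\to\infty$. This completes the proof of Theorem 5.

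**Corollary 6.** The first claim follows directly from the two bounds. For the second, suppose an estimator has root-risk at most $\sqrt{R^*(\mu)}+x$ for all $\mu$. Its regret is then at most $2x\sqrt{Td}+x^2$. In the stated range, Theorem 5 bounds the regret below by $c_\varepsilon T\sqrt{d\log T}$. Since $d\ge\log T$, this forces $x\ge c'_\varepsilon\sqrt{T\log T}$. $\blacksquare$

## Appendix G: Proof of Proposition 7

The bound $2T(T+1)$ in Appendix F holds against all fixed matrices. This settles the case $d/T\to\infty$.

Suppose $d/T\to0$, and let $n=\max\{d+1,\lceil\sqrt T\rceil\}$. Fix vectors $\theta_1,\dots,\theta_n$ that span $\mathbb R^d$ and sum to zero. Give the first $n$ tasks the means $\kappa\theta_s$, and let the other means range over $[0,b]^d$. By (F5), every estimator has maximum risk at least $(T-n)dr_b$ on this set.

For large $\kappa$, each $\mu_t$ with $t>n$ is a convex combination $\sum_{s\le n}w_{ts}\mu_s$ with $w_{ts}=1/n+O(1/\kappa)$, uniformly on the cube. Set $A_{ts}=\lambda w_{ts}$ for $t>n\ge s$, and set all other entries to zero. Then $(I+L(A))^{-1}$ leaves the first $n$ averages unchanged. It estimates each remaining mean by
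$$\frac{\bar Y_t+\lambda\sum_sw_{ts}\bar Y_s}{1+\lambda}.$$
This estimate is unbiased. As $\lambda,\kappa\to\infty$, the total risk tends uniformly to $nd+(T-n)d/n$. Letting $b\to\infty$ gives
$$\operatorname{Reg}^{\to}(T,d)/(Td)\ge1-2n/T-1/n\longrightarrow1 .$$
The sample averages show that this ratio is at most $1$.

For the last claim, use the same means. Take $K_s=\zeta I$ for $s\le n$ and $K_t=I$ for $t>n$, so that $v=1$ when $\zeta\le1$. As $\zeta\to0$, the MTA matrix of the symmetric graph $(A+A^\top)/d$ converges to the matrix above, uniformly on the cube. For large $b$, $\kappa$ and $\lambda$, and then small $\zeta$, we therefore have $R^*(\mu)\le2Td/n\le2T$ throughout the set.

Every estimator still has maximum risk at least $(T-n)dr_b\ge Td/2$. When $\log T\ll d\ll T$, this rules out the bound of Theorem 3 with a constant independent of $\rho$. $\blacksquare$

## References

J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41, 2012.

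G. Blanchard, J.-B. Fermanian and H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038, 2024.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

G. Bravo-Hermsdorff and L. M. Gunderson. A unifying framework for spectrum-preserving graph sparsification and coarsening. arXiv:1902.09702, 2019.

V. Chandrasekaran and M. I. Jordan. Computational and statistical tradeoffs via convex relaxation. *PNAS*, 110, 2013.

D. Dai, P. Rigollet, L. Xia and T. Zhang. Aggregation of affine estimators. *Electron. J. Stat.*, 8, 2014.

Y. Duan and K. Wang. Adaptive and robust multi-task learning. *Ann. Statist.*, 51, 2023.

J. C. Duchi and M. J. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669, 2013.

B. Efron and C. Morris. Empirical Bayes on vector observations: an extension of Stein's method. *Biometrika*, 59, 1972.

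S. Feldman, M. R. Gupta and B. A. Frigyik. Multi-task averaging. arXiv:1107.4390, 2011.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

A. Kneip. Ordered linear smoothers. *Ann. Statist.*, 22, 1994.

H. Marienwald, J.-B. Fermanian and G. Blanchard. High-dimensional multi-task averaging and application to kernel mean embedding. *AISTATS*, 2021.

D. Martínez-Rego and M. Pontil. Multi-task averaging via task clustering. *SIMBAD*, 2013.

T. Matsuda and W. E. Strawderman. Estimation under matrix quadratic loss and matrix superharmonicity. *Biometrika*, 109, 2022.

E. Pavez. Laplacian constrained precision matrix estimation: existence and high dimensional consistency. arXiv:2111.00590, 2021.

Y. Pilavci, P.-O. Amblard, S. Barthelmé and N. Tremblay. Graph Tikhonov regularization and interpolation via random spanning forests. arXiv:2011.10450, 2020.

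J. A. Soloff, A. Guntuboyina and M. I. Jordan. Covariance estimation with nonnegative partial correlations. arXiv:2007.15252, 2020.

C. Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symposium*, 1956.

C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9, 1981.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Z. Wan and S. Vlaski. Decentralized multitask learning over learned task graphs. arXiv:2608.26989, 2026.

Y. Zhang and D.-Y. Yeung. A convex formulation for learning task relationships in multi-task learning. *UAI*, 2010.
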